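\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\al}{{\pmb\alpha}}
\newcommand{\be}{{\pmb\beta}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[Carleman-Fourier Linearization on Invariant Half-Planes]
{Carleman-Fourier Linearization on Invariant Half-Planes: Worst-Case Phase Errors and Sharp Truncation Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how long a finite section of the Carleman-Fourier linearization must be for the logarithm of its first block to recover the state at all times. We consider time-dependent periodic vector fields with nonnegative frequencies, whose components have nonnegative imaginary parts on a product of upper half-planes and whose constant terms have imaginary parts in $[\mu_0,\kappa\mu_0]$, $\mu_0>0$. This class contains the fields in the all-time convergence theorem of Chen, Motee and Sun. Let the initial state lie at distance at least $\delta\le1$ from the boundary. For scalar systems and truncation lengths $N\ge1/\delta$, the worst-case phase error has the exact order $N\delta^{-1/8}e^{-N\delta}$. As $\delta\to0$, the length needed for a fixed accuracy is asymptotic to $\frac98\delta^{-1}\ln\delta^{-1}$ in dimension one, and to $4\kappa\delta^{-2}$ in every higher dimension. For fixed $\delta$ and $\kappa=1$, we show that already in dimension two the factor $N$ must be replaced by at least $N^\gamma$ for some $\gamma>1$. Consequently, the largest coefficients of mappings with parametric representation on the bidisc exceed the Bieberbach bound by a power of the degree.
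\end{abstract}

\maketitle

\section{Introduction}

A linear lifting of a nonlinear dynamical system is usually infinite-dimensional, and it can be used only after one has decided where to truncate it. For Carleman linearization with monomials, this decision is guided by explicit error bounds \cite{Amini,Boreale,Forets}. Chen, Motee and Sun \cite{CMS} introduced a counterpart for periodic vector fields, the Carleman-Fourier linearization. Its basic form applies to the complex dynamical system
\begin{equation}\label{system}
\dot\x=\g(t,\x)=\sum_{\al\in\Z_+^d}\g_\al(t)\,e^{i\al\x},\qquad \x(0)=\x_0\in\C^d,
\end{equation}
where $\g=[g_1,\dots,g_d]^T$, $\g_\al=[g_{1,\al},\dots,g_{d,\al}]^T$ and $\al\x=\sum_j\alpha_jx_j$. With $|\al|=\sum_j\alpha_j$, its {\bf finite-section approximation} of order $N$ is the linear system
\begin{equation}\label{section}
\dot v_\al=i\sum_{\be-\al\in\Z_+^d,\ |\be|\le N}\al^T\g_{\be-\al}(t)\,v_\be,
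\qquad v_\al(0)=e^{i\al\x_0},\quad 1\le|\al|\le N.
\end{equation}
The entries $v_{1,N},\dots,v_{d,N}$ with $|\al|=1$ form the first block, and they approximate $e^{ix_1},\dots,e^{ix_d}$. The state is recovered by taking logarithms, so its accuracy is governed by the {\bf phase error} $|v_{j,N}(t)e^{-ix_j(t)}-1|$.

The all-time result of \cite{CMS} assumes that, for all $t\ge0$,
\begin{equation}\label{cms}
\sum_{|\al|=k}\|\g_\al(t)\|_1\le D_0R^{-k}\ \ (k\ge0)
\quad\text{and}\quad \min_j\Im g_{j,\mathbf0}(t)\ge\mu_0>0.
\end{equation}
If $\|e^{i\x_0}\|_2$ is smaller than
\begin{equation}\label{cmsradius}
R_0=\frac{\mu_0R}{D_0+\mu_0},
\end{equation}
then the first block has absolute error $O\big((\|e^{i\x_0}\|_2/R_0)^N\big)$ on $[0,\infty)$ \cite[Theorem 3.3]{CMS}. The resulting bound for the phase carries an extra factor $e^{(D_0+\mu_0)t}$ \cite[Corollary 3.4]{CMS}. Later work treats real quasi-periodic fields on a bounded time range \cite{MS}, a case study \cite{CMS2}, and fields of degree one under smallness conditions in other norms \cite{Katz}.

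In this paper, we ask how far the all-time theorem extends, and what truncation length the extension costs. We replace the size condition in \eqref{cms} by a sign condition.

\begin{assumption}\label{assump}
The coefficients $\g_\al$ are measurable, $\g_{\mathbf0}$ is bounded, and there are $R_0,\mu_0>0$ and $\kappa\ge1$ with the following properties. For all $t\ge0$, the series in \eqref{system} converges absolutely when $\|e^{i\x}\|_\infty<R_0$, and in this region
\[
\Im g_j(t,\x)\ge0\quad\text{and}\quad \mu_0\le\Im g_{j,\mathbf0}(t)\le\kappa\mu_0,\qquad 1\le j\le d.
\]
\end{assumption}

The region in Assumption \ref{assump} is a product of upper half-planes, and it is forward invariant. Condition \eqref{cms} implies Assumption \ref{assump} with $\kappa=D_0/\mu_0$ and the radius \eqref{cmsradius}, because $\Im g_j\ge\mu_0-D_0R_0/(R-R_0)=0$ there. Translating $\x$ and rescaling time do not change the phase error, so from now on we normalize $R_0=\mu_0=1$.

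For $\delta>0$, define the {\bf worst-case phase error}
\begin{equation}\label{E.def}
E_{d,\kappa}(N,\delta)=\sup\big|v_{j,N}(t)e^{-ix_j(t)}-1\big|.
\end{equation}
The supremum is over all normalized fields satisfying Assumption \ref{assump}, all $\x_0$ with $\min_j\Im x_{0,j}\ge\delta$, all $t\ge0$ and all $j$. For $0<\epsilon\le1/2$, let $N_{d,\kappa}(\delta,\epsilon)$ be the least $N$ with $E_{d,\kappa}(N,\delta)\le\epsilon$.

\smallskip

\noindent{\bf Main contributions.}
\begin{itemize}
\item[(i)] For every $\delta>0$, the phase error tends to zero exponentially in $N$, uniformly in time; see Theorem \ref{thm.uniform}. This step is elementary, and the set of initial states cannot be enlarged to a lower half-plane.

\item[(ii)] For scalar systems, we find the error up to absolute constants:
\[
E_{1,\kappa}(N,\delta)\asymp N\delta^{-1/8}e^{-N\delta},\qquad 0<\delta\le1,\ \ N\ge1/\delta;
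\]
see Theorem \ref{thm.scalar}. This is also the largest relative error with which a normalized univalent function is approximated by its Taylor polynomial on the circle of radius $e^{-\delta}$. The Koebe function falls short of it by the factor $\delta^{-1/8}$.

\item[(iii)] The required truncation length jumps between dimensions one and two. For fixed $\kappa$ and $\epsilon$, as $\delta\to0$,
\[
N_{1,\kappa}(\delta,\epsilon)\sim\frac9{8\delta}\ln\frac1\delta
\quad\text{and}\quad
N_{d,\kappa}(\delta,\epsilon)\sim\frac{4\kappa}{\delta^2}\ \ (d\ge2);
\]
see Theorem \ref{thm.coupled} and Corollary \ref{cor.length}.

\item[(iv)] The scalar bound also fails in dimension two when $\delta$ is fixed and $\kappa=1$. There is an absolute constant $\gamma>1$ with $E_{2,1}(N,\delta)\ge c(\delta)N^\gamma e^{-N\delta}$ and $c(\delta)>0$; see Theorem \ref{thm.power}. The proof constructs a time-periodic field with a horseshoe on the real torus.
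\end{itemize}

The lower bounds are worst-case statements over Assumption \ref{assump}, and they use time-dependent fields that may vary with $N$ and $\delta$. We do not claim them for the smaller class given by \eqref{cms} and \eqref{cmsradius}. They concern the phase error only: the absolute error of the first block is at most $e^{-(N+1)\delta}/(1-e^{-\delta})$ in every dimension, by Lemma \ref{lem.taylor} and Cauchy's estimate.

\smallskip

\noindent{\bf Organization.} Section \ref{sec.uniform} rewrites \eqref{system} as a Loewner equation and gives the time-uniform bound. Section \ref{sec.sharp} states the lower bounds, the matching upper bounds and the truncation lengths. Section \ref{sec.examples} works out two explicit examples, and Section \ref{sec.proofs} contains the proofs.

\section{Time-Uniform Convergence of the Finite-Section Approximations}\label{sec.uniform}

Let $\D$ be the open unit disc. Put $\w=e^{i\x}$, $\z=e^{i\x_0}$ and $p_j(t,\w)=-ig_j(t,\x)$. Then \eqref{system} becomes
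\begin{equation}\label{loewner}
\dot w_j=-w_j\,p_j(t,\w),\qquad \w(0)=\z\in\D^d,
\end{equation}
where $\Re p_j\ge0$ on $\D^d$ and $1\le\Re p_j(t,\mathbf0)\le\kappa$. For $d=1$, this is the Loewner--Kufarev equation \cite[Chapter 6]{Pom}. Its analogue on the polydisc was studied by Poreda \cite{Poreda}. We factor the solution as
\begin{equation}\label{H.def}
w_j(t,\z)=z_j\exp\Big(-\int_0^tp_j(s,\mathbf0)\,ds\Big)H_j(t,\z),
\end{equation}
where
\[
H_j(t,\z)=\exp\int_0^t\big(p_j(s,\mathbf0)-p_j(s,\w(s,\z))\big)\,ds=\sum_{n\ge0}H_{j,n}(t,\z)
\]
and $H_{j,n}$ is homogeneous of degree $n$ in $\z$.

\begin{lemma}\label{lem.taylor}
Under Assumption \ref{assump}, $\w(t,\cdot)$ is an injective holomorphic self-map of $\D^d$ for every $t\ge0$, and $v_{j,N}(t)$ is the Taylor polynomial of degree $N$ of $w_j(t,\z)$ in $\z$. In particular,
\begin{equation}\label{remainder}
v_{j,N}(t)e^{-ix_j(t)}-1=-\frac1{H_j(t,\z)}\sum_{n\ge N}H_{j,n}(t,\z).
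\end{equation}
\end{lemma}

The identification of a triangular finite section with a Taylor polynomial is known. It appears for an example in \cite[Section 5.1]{CMS} and for quadratic systems in \cite[Lemma 23]{Das}. Combined with Harnack's inequality, it gives the following estimate.

\begin{theorem}\label{thm.uniform}
For all $d\ge1$, $\kappa\ge1$, $N\ge1$ and $\delta>0$,
\begin{equation}\label{uniform}
E_{d,\kappa}(N,\delta)\le e^{1+4\kappa/\delta}(1-e^{-\delta})^{2\kappa}\sum_{n\ge N}(n+1)^{2\kappa}e^{-n\delta}.
\end{equation}
\end{theorem}

Lemma \ref{lem.taylor} and Theorem \ref{thm.uniform} are proved in Section \ref{pf.uniform}. If the right side of \eqref{uniform} is at most $\epsilon\le1/2$, then the continuous branch of $-i\ln v_{j,N}(t)$ that starts at $x_{0,j}$ stays within $2\epsilon$ of $x_j(t)$ for all $t\ge0$.

\section{Worst-Case Phase Errors and Sharp Truncation Lengths}\label{sec.sharp}

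In this section, we show that the factor $e^{4\kappa/\delta}$ in \eqref{uniform} can be replaced by a small power of $1/\delta$ for scalar systems, and that it is unavoidable for coupled systems. We then consider the dependence on $N$ for fixed $\delta$.

\subsection{The exact order of the error for scalar systems}

Let $\cS$ be the class of univalent functions $f$ on $\D$ with $f(0)=0$ and $f'(0)=1$, and let $P_Nf$ denote the Taylor polynomial of degree $N$. When $d=1$, the function $zH_1(t,z)$ belongs to $\cS$. Conversely, every $f\in\cS$ is the locally uniform limit of $zH_1(t,z)$, as $t\to\infty$, for some equation \eqref{loewner} with $p_1$ measurable in $t$ and $p_1(t,0)=1$ \cite[Section 6.1]{Pom}. By \eqref{remainder} and the maximum principle,
\begin{equation}\label{E1}
E_{1,\kappa}(N,\delta)=\sup_{f\in\cS}\ \max_{|z|=e^{-\delta}}\Big|\frac{P_Nf(z)}{f(z)}-1\Big|.
\end{equation}

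Taylor polynomials of univalent functions have been studied since Szeg\H{o} \cite{Szego}, but we have not found the order of \eqref{E1} in the literature. For $\delta\le1$ and $N\ge1/\delta$, the Koebe function gives the lower bound $Ne^{-N\delta}$, while de Branges' theorem \cite{dB} gives the upper bound $O(N\delta^{-1}e^{-N\delta})$. Neither is the true order.

\begin{theorem}\label{thm.scalar}
There are absolute constants $c,C>0$ such that, for $\kappa\ge1$, $0<\delta\le1$ and $N\ge1/\delta$,
\begin{equation}\label{scalar}
c\,N\delta^{-1/8}e^{-N\delta}\le E_{1,\kappa}(N,\delta)\le C\,N\delta^{-1/8}e^{-N\delta}.
\end{equation}
The upper bound holds for all $N\ge1$.
\end{theorem}

The proof is given in Section \ref{pf.scalar}.

\subsection{Coupled systems and the required truncation length}

In dimension two, one coordinate can stay close to the boundary for a long time while it drives the exponential of the other toward zero. The denominator in \eqref{remainder} then becomes exponentially small.

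\begin{theorem}\label{thm.coupled}
For each $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ such that, for all $d\ge2$, $N\ge1$ and $0<\delta\le1$,
\begin{equation}\label{coupled}
c_\kappa N^{-1}\delta^{2\kappa+2}\,e^{4\kappa/\delta-N\delta}\le E_{d,\kappa}(N,\delta)\le C_\kappa N^{2\kappa}\delta^{-1}\,e^{4\kappa/\delta-N\delta}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor.length}
Fix $\kappa\ge1$ and $0<\epsilon\le1/2$. As $\delta\to0$,
\begin{align*}
N_{1,\kappa}(\delta,\epsilon)&=\frac1\delta\Big(\frac98\ln\frac1\delta+\ln\ln\frac1\delta+O(1)\Big),\\
N_{d,\kappa}(\delta,\epsilon)&=\frac{4\kappa}{\delta^2}+O\Big(\frac1\delta\ln\frac1\delta\Big)\quad\text{uniformly in } d\ge2.
\end{align*}
\end{corollary}

Both statements are proved in Section \ref{pf.coupled}.

\subsection{Superlinear growth in dimension two}

For fixed $\delta$, the scalar error is of order $Ne^{-N\delta}$. One might expect the same for coupled systems with equal damping rates, that is, with $\kappa=1$. To examine this, let $\mathcal F$ be the family of all functions
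\[
f(\lambda)=\lambda H_j\big(t,(\lambda,\lambda)\big),\qquad \lambda\in\D,
\]
where $t\ge0$, $j\in\{1,2\}$, and the normalized field satisfies Assumption \ref{assump} with $d=2$ and $\kappa=1$. Write $[\lambda^n]f$ for the $n$-th Taylor coefficient of $f$, and set $a_n=\sup_{f\in\mathcal F}|[\lambda^n]f|$.

\begin{theorem}\label{thm.power}
There are absolute constants $\gamma>1$ and $c>0$ such that $a_n\ge cn^\gamma$ for all $n\ge1$. Consequently, for all $d\ge2$, $N\ge1$ and $\delta>0$,
\begin{equation}\label{power}
E_{d,1}(N,\delta)\ge c\,(1-e^{-\delta})^2N^\gamma e^{-N\delta}.
\end{equation}
\end{theorem}

The proof is given in Section \ref{pf.power}. The value of $\gamma-1$ that it provides is extremely small, and \eqref{uniform} shows that $\gamma\le2$.

Theorem \ref{thm.power} has a consequence for Poreda's class $S^0(\D^2)$ of mappings with parametric representation \cite{Poreda,Schl}. This class consists of the limits $\lim_{t\to\infty}e^t\w(t,\z)$ for equations $\dot\w=G(t,\w)$, where $G$ is measurable in $t$ and holomorphic on $\D^2$, $G(t,\w)=-\w+O(\|\w\|^2)$, and $\Re(G_j/w_j)\le0$ whenever $|w_j|=\|\w\|_\infty>0$. The version of the Bieberbach conjecture suggested by Gong bounds the $n$-th homogeneous term of such a mapping by $n$; see \cite[Remark 4.2]{Schl}.

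For $\kappa=1$, a time-dependent rotation of each coordinate turns \eqref{loewner} into an equation of this type without changing $H_j$. Continuing with $G=-\w$ after time $t$, we see that $(z_1H_1(t,\z),z_2H_2(t,\z))\in S^0(\D^2)$. This gives the following corollary.

\begin{corollary}\label{cor.bidisc}
There are $\gamma>1$ and $c>0$ such that, for every $n\ge2$, some $F\in S^0(\D^2)$ has a homogeneous term $F_n$ of degree $n$ with $\|F_n(1,1)\|_\infty\ge cn^\gamma$.
\end{corollary}

Our construction needs time dependence, so it makes no statement about starlike mappings.

\section{Illustrative Examples}\label{sec.examples}

First consider
\begin{equation}\label{ex1}
\dot x=\tan(x/2)=i\,\frac{1-e^{ix}}{1+e^{ix}}.
\end{equation}
Assumption \ref{assump} holds with $R_0=\mu_0=\kappa=1$, so our results cover all $\Im x_0>0$. Condition \eqref{cms} forces $R\le1$ and $D_0\ge\max(1,2R)$, so \eqref{cmsradius} covers only $\Im x_0>\ln3$.

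With the Koebe function $K(z)=z/(1-z)^2$, the flow satisfies $K(w(t,z))=e^{-t}K(z)$, or
\[
\Big(\frac{1+w}{1-w}\Big)^2=1+4e^{-t}K(z).
\]
For $t>0$, the right side has simple zeros on the unit circle. Hence the Taylor series of $w(t,\cdot)$ has radius one, and the finite sections diverge for every $t>0$ when $\Im x_0<0$. For $\Im x_0>0$, the phase error tends, as $t\to\infty$, to $|P_NK(z)/K(z)-1|=|z|^N|N+1-Nz|$. Taking $z=-e^{-\delta}$ gives
\begin{equation}\label{koebe}
E_{1,\kappa}(N,\delta)\ge(N+1)e^{-N\delta}.
\end{equation}

Next let \eqref{ex1} drive a second coordinate:
\begin{equation}\label{ex2}
\dot x_1=-\kappa\cot(x_2/2),\qquad \dot x_2=\tan(x_2/2).
\end{equation}
Here $p_1=\kappa(1+w_2)/(1-w_2)$ and $p_2=(1-w_2)/(1+w_2)$. Define
\begin{equation}\label{h.def}
h(\zeta)=(1-\zeta)^{-2\kappa}\exp\Big(-\frac{4\kappa\zeta}{1-\zeta}\Big),
\quad\text{so that}\quad \frac{h'(\zeta)}{h(\zeta)}=-\frac{2\kappa(1+\zeta)}{(1-\zeta)^2}.
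\end{equation}
Along the flow, $\frac d{dt}\ln h(w_2)=p_1-\kappa$, so $H_1h(w_2)$ is constant. Since $w_2\to0$ and $h(0)=1$,
\begin{equation}\label{h.limit}
\lim_{t\to\infty}H_1(t,\z)=h(z_2)\quad\text{locally uniformly}.
\end{equation}

\section{Proofs}\label{sec.proofs}

Throughout this section, $r=e^{-\delta}$, and $c,C$ denote positive constants that may change from line to line.

\subsection{Proofs of Lemma \ref{lem.taylor} and Theorem \ref{thm.uniform}}\label{pf.uniform}

\begin{proof}[Proof of Lemma \ref{lem.taylor}]
Put $\mu_j=\Re p_j(t,\mathbf0)$ and $\varrho=\|\w\|_\infty$. The standard estimates for functions with nonnegative real part, applied to $\lambda\mapsto p_j(t,\lambda\w/\varrho)$, give
\begin{equation}\label{harnack}
\mu_j\frac{1-\varrho}{1+\varrho}\le\Re p_j(t,\w)\le\mu_j\frac{1+\varrho}{1-\varrho}
\end{equation}
and $|p_j(t,\w)-p_j(t,\mathbf0)|\le2\mu_j\varrho/(1-\varrho)$. Thus the field in \eqref{loewner} is locally bounded and locally Lipschitz in $\w$, uniformly in $t$. No $|w_j|$ increases, so the flow exists for all $t\ge0$, and it is injective and holomorphic in $\z$.

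For $|\lambda|\le1$, the functions $W_\al=\w(t,\lambda\z)^\al$ satisfy
\[
W_\al(t)=\lambda^{|\al|}\z^\al+i\int_0^t\sum_{\be-\al\in\Z_+^d}\al^T\g_{\be-\al}(s)W_\be(s)\,ds,
\]
and $W_\be=O(\lambda^{|\be|})$. Taking Taylor polynomials of degree $N$ in $\lambda$ removes all terms with $|\be|>N$. At $\lambda=1$, these polynomials therefore solve \eqref{section}. The lemma follows from uniqueness and \eqref{H.def}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.uniform}]
Let $0<\|\z\|_\infty\le r$. By \eqref{harnack}, for almost every $t$,
\[
\dot\varrho\le-\varrho\,\frac{1-\varrho}{1+\varrho}
\quad\text{and}\quad
-\frac{2\kappa\varrho}{1-\varrho}\le\frac d{dt}\ln|H_j|\le\frac{2\kappa\varrho}{1+\varrho}.
\]
The first inequality gives $\int_0^\infty\phi(\varrho(t))\,dt\le\int_0^r\phi(s)\frac{1+s}{s(1-s)}\,ds$ for continuous $\phi\ge0$. Integrating the second, we obtain
\begin{equation}\label{H.bounds}
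h(r)\le|H_j(t,\z)|\le(1-r)^{-2\kappa}.
\end{equation}
For $\kappa=1$, the upper bound is a componentwise form of Poreda's growth theorem \cite{Poreda}. Since \eqref{H.bounds} holds for every $r<1$, Cauchy's estimate at radius $n/(n+1)$ gives
\begin{equation}\label{H.coeff}
|H_{j,n}(t,\z)|\le e(n+1)^{2\kappa}\|\z\|_\infty^n.
\end{equation}
Now \eqref{uniform} follows from \eqref{remainder}, \eqref{H.bounds}, \eqref{H.coeff} and $r/(1-r)\le1/\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.scalar}}\label{pf.scalar}

All constants in this subsection are absolute. We use three classical facts. For the first two, see \cite[Chapters 2 and 4]{Duren}, and for the third, see \cite[Section 3.8]{Lawler}.

\begin{itemize}
\item[(a)] For $f\in\cS$ and $0<|a|<1$,
\[
|f(a)|\ge\frac{|a|}4,\qquad
\Big|\frac{af'(a)}{f(a)}\Big|\le\frac{1+|a|}{1-|a|},\qquad
\Big|\frac{a^2f'(a)}{f(a)^2}\Big|\le\frac1{1-|a|^2}.
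\]

\item[(b)] (Goluzin's inequality.) For $f\in\cS$, put
\[
Q(a,b)=\frac{|ab|\,|1/f(a)-1/f(b)|}{|a-b|\,|1-a\bar b|},
\]
extended to $a=b$ by continuity. Then $\prod_{k,l}Q(\zeta_k,\zeta_l)^{\lambda_k\lambda_l}\ge1$ for any finitely many points $\zeta_k\in\D\setminus\{0\}$ and real weights $\lambda_k$.

\item[(c)] (Beurling's estimate.) Let $\Omega$ be a bounded simply connected domain and $w_0\in\Omega$. The harmonic measure at $w_0$ of $\{w\in\partial\Omega:|w-w_0|>\tau\}$ is at most $C(\operatorname{dist}(w_0,\partial\Omega)/\tau)^{1/2}$.
\end{itemize}

The main step is a weighted integral estimate. The device of pairing a point with a point of maximum modulus goes back to Goluzin's work on successive coefficients; see \cite{Duren}.

\begin{lemma}\label{lem.weighted}
Let $f\in\cS$, $|z|=r\in(0,1)$, and $A=3|f(z)/z|\,(1-r^2)^{-1/8}$. Then
\[
\int_{|\zeta|=\rho}\frac{|f(\zeta)|}{|1-\bar z\zeta|}\,|d\zeta|\le\frac{CA}{1-\rho},\qquad \frac12\le\rho<1.
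\]
\end{lemma}

\begin{proof}
Write $F=|f(z)/z|\ge1/4$ and $\ell(\zeta)=|1-\bar z\zeta|$. The function $\ell$ is $1$-Lipschitz, and $\ell(\zeta)\ge\max(|\zeta-z|,1-|\zeta|)$. By (a),
\begin{equation}\label{Q.diag}
Q(\zeta,\zeta)\le\frac{|\zeta|}{(1-|\zeta|)^2|f(\zeta)|}
\quad\text{and}\quad Q(z,z)\le(1-r^2)^{-2}.
\end{equation}
Moreover,
\begin{equation}\label{Q.off}
Q(\zeta,z)\ge\frac{|\zeta|}{2F\ell(\zeta)^2}\quad\text{if }|f(\zeta)|\ge2|f(z)|.
\end{equation}
For such $\zeta$, apply (b) to the points $\zeta,z$ with weights $1,-1/4$. This gives $Q(\zeta,\zeta)Q(\zeta,z)^{-1/2}Q(z,z)^{1/16}\ge1$. Since $(2F)^{1/2}\le3F$, we get
\begin{equation}\label{onepoint}
|f(\zeta)|\le\frac{A\,\ell(\zeta)}{(1-|\zeta|)^2}.
\end{equation}
As $2|f(z)|\le A$, the bound \eqref{onepoint} holds for all $\zeta\in\D$.

Let $\zeta_*$ maximize $|f|$ on the circle $|\zeta|=\rho$, and put $\ell_*=\ell(\zeta_*)<2$. Let $\zeta\ne\zeta_*$ lie on this circle. Then
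\[
Q(\zeta,\zeta_*)\le\frac2{|f(\zeta)|\,|\zeta-\zeta_*|^2}.
\]
If $|f(\zeta)|\ge2|f(z)|$, apply (b) to $\zeta,\zeta_*,z$ with weights $1/2,1/2,-1/4$:
\[
\Big(\frac{Q(\zeta,\zeta)Q(\zeta_*,\zeta_*)}{Q(\zeta,z)Q(\zeta_*,z)}\Big)^{1/4}Q(\zeta,\zeta_*)^{1/2}Q(z,z)^{1/16}\ge1.
\]
We insert \eqref{Q.diag} and \eqref{Q.off} and use $|f(\zeta_*)|\ge|f(\zeta)|$. Adding $A$ to cover the case $|f(\zeta)|<2|f(z)|$, we obtain
\begin{equation}\label{twopoint}
|f(\zeta)|\le A+\frac{\sqrt2\,A\,(\ell(\zeta)\ell_*)^{1/2}}{(1-\rho)\,|\zeta-\zeta_*|}.
\end{equation}

Let $J$ be the arc of the circle on which $|\zeta-\zeta_*|<\ell_*/2$. Outside $J$, we have $|\zeta-\zeta_*|\ge(\ell(\zeta)+\ell_*)/5$. Also $\ell(\zeta)\ge|\arg(\bar z\zeta)|/\pi$, with the argument taken in $[-\pi,\pi]$. By \eqref{twopoint}, the integral outside $J$ is at most
\[
\frac{CA}{1-\rho}\Big(1+\int_0^\infty\frac{\ell_*^{1/2}\,du}{u^{1/2}(u+\ell_*)}\Big)=\frac{C(1+\pi)A}{1-\rho}.
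\]

To treat $J$, put $\zeta_0=(1-\ell_*/2)\zeta_*$, and let $\varpi$ be the harmonic measure of the disc $|\zeta|<\rho$ at $\zeta_0$. On $J$, we have $\ell(\zeta)\ge\ell_*/2$, and the Poisson kernel is at least $1/(8\ell_*)$. Hence the integral over $J$ is at most $C\int|f|\,d\varpi$.

Set $B=1+|f(\zeta_0)|$. Since $\min_{|\zeta|=\rho}|f|\le1$, the distance from $f(\zeta_0)$ to the boundary of $f(\rho\D)$ is at most $B$. Thus (c) gives $\varpi(|f|>\tau)\le C(B/\tau)^{1/2}$ for $\tau\ge2B$, and this bound is trivial for smaller $\tau$. Integration over $0<\tau<|f(\zeta_*)|$ yields
\[
\int|f|\,d\varpi\le C\big(B\,|f(\zeta_*)|\big)^{1/2}.
\]
Finally, $\ell(\zeta_0)\le3\ell_*/2$, $1-|\zeta_0|\ge\ell_*/2$ and $A\ge3/4$. So \eqref{onepoint} gives $B\le9A/\ell_*$ and $|f(\zeta_*)|\le A\ell_*(1-\rho)^{-2}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.scalar}]
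\emph{Upper bound.} Let $f\in\cS$ and $|z|=r$. Choose $1-\rho=1/(2N)$ if $1-r\le1/(4N)$, and $1-\rho=1/(8N)$ otherwise. Then $|\rho-r|\ge(1-\rho)/2$. On the circle $|\zeta|=\rho$, it follows that
\[
|1-\bar z\zeta|\le1-\rho^2+|\zeta-z|\le5|\zeta-z|.
\]
Comparison of Taylor coefficients gives
\[
f(z)-P_Nf(z)=\frac{z^{N+1}}{2\pi i}\oint_{|\zeta|=\rho}\frac{f(\zeta)-f(z)}{\zeta-z}\,\frac{d\zeta}{\zeta^{N+1}}.
\]
Since $\rho^{-N-1}\le4$ and $|f(z)|\le A$, Lemma \ref{lem.weighted} bounds the right side by $CNr^{N+1}A$. Dividing by $|f(z)|$ and using \eqref{E1}, we get $E_{1,\kappa}(N,\delta)\le CNr^N(1-r^2)^{-1/8}$, as required.

\emph{Lower bound.} By \eqref{koebe}, we may assume that $\delta$ is small. Put $\sigma=\delta^{1/4}$, $z=re^{i\sigma}$ and
\[
\Phi(\zeta)=\frac{(1+\zeta)^{3/2}(1-e^{-i\sigma}\zeta)^{1/2}}{(1-\zeta)^2}.
\]
In the variable $u=(1+\zeta)/(1-\zeta)$, this is a constant multiple of $e^{\Psi(u)}$, where
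\[
\Psi(u)=\tfrac32\ln u+\tfrac12\ln\big(u-i\cot(\sigma/2)\big),\qquad\Re u>0.
\]
The function $\Psi$ is injective, since $\Re\Psi'>0$ on a convex domain. Also $|\Im\Psi|<\pi$. Hence $\Phi$ is univalent and $f=(\Phi-1)/\Phi'(0)\in\cS$. Since $|1-z|\asymp\sigma$, we have $|\Phi(z)|\le C\delta^{1/2}\sigma^{-2}=C$. Therefore
\begin{equation}\label{Phi.ratio}
\Big|\frac{P_Nf(z)}{f(z)}-1\Big|=\frac{|\Phi(z)-P_N\Phi(z)|}{|\Phi(z)-1|}\ge c\,|\Phi(z)-P_N\Phi(z)|.
\end{equation}

Let $\psi(\zeta)=(1-\zeta)^2\Phi(\zeta)/(\zeta-z)$. It extends holomorphically to $|\zeta-1|\le\sigma/2$, where it is $O(\sigma^{-1/2})$, and $|\psi(1)|\asymp\sigma^{-1/2}$. By the Schwarz lemma, $|\psi(\zeta)-\psi(1)|\le C\sigma^{-3/2}|\zeta-1|$ in that disc.

Let $N\ge1/\delta$ and $\rho=e^{-1/(2N)}\ge e^{-\delta/2}$. On the circle $|\zeta|=\rho$, we have $|\zeta-z|\ge c\delta$, and hence $|1-e^{-i\sigma}\zeta|\le C|\zeta-z|$. Thus $|\psi(\zeta)|\le C|\zeta-z|^{-1/2}$, whose integral over the circle is bounded. Splitting the circle at $|\zeta-1|=\sigma/2$, we get
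\[
\int_{|\zeta|=\rho}\frac{|\psi(\zeta)-\psi(1)|}{|1-\zeta|^2}\,|d\zeta|\le C\sigma^{-3/2}\ln N+C\sigma^{-5/2}.
\]
Since $\sigma^{-2}\le N^{1/2}$, Cauchy's formula gives
\begin{align*}
\frac{\Phi(z)-P_N\Phi(z)}{z^{N+1}}
&=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{\psi(\zeta)\,d\zeta}{(1-\zeta)^2\zeta^{N+1}}\\
&=(N+1)\psi(1)+O\big(\sigma^{-1/2}N^{1/2}\ln N\big).
\end{align*}
For small $\delta$, the integer $N$ is large and the first term dominates. As $\sigma^{-1/2}=\delta^{-1/8}$, the lower bound follows from \eqref{Phi.ratio} and \eqref{E1}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm.coupled} and Corollary \ref{cor.length}}\label{pf.coupled}

\begin{proof}[Proof of Theorem \ref{thm.coupled}]
The upper bound follows from \eqref{uniform}, the inequality $N+m+1\le(N+1)(m+1)$, and $\sum_{m\ge0}(m+1)^{2\kappa}e^{-m\delta}\le C_\kappa\delta^{-2\kappa-1}$.

For the lower bound, it suffices to take $d=2$, since further coordinates can be added with $p_j=1$. Put $\tau=\delta^2/N$ and $h_0=h(e^{-\tau}r)$. The function $h$ decreases on $[0,1)$, and
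\[
\frac1{e^{\delta+\tau}-1}\ge\frac1{\delta+\tau}-\frac12\ge\frac1\delta-\frac32.
\]
Hence $h_0\le h(e^{-2})<1$ and
\begin{equation}\label{h0}
\frac{1-h_0}{h_0}\ge c_\kappa\delta^{2\kappa}e^{4\kappa/\delta}.
\end{equation}
For $N=1$, system \eqref{ex2} with $\z=(r,r)$ has limiting phase error $1/h(r)-1\ge1/h_0-1$, which suffices.

Let $N\ge2$ and $\eta\in\C$ with $|\eta|\le1$. Use the field $p_1=\kappa(1+\eta w_2^{N-1})$, $p_2=1$ for $t<\tau$, and use \eqref{ex2} afterwards. By \eqref{h.limit}, $H_1(t,\z)$ converges locally uniformly to
\[
H^\eta(z_2)=\exp(-\eta bz_2^{N-1})\,h(e^{-\tau}z_2),\qquad
b=\kappa\int_0^\tau e^{-(N-1)t}\,dt\in\Big[\frac{\kappa\tau}e,\kappa\Big].
\]
Since $2(N-1)\ge N$, we have $P_{N-1}H^\eta=P_{N-1}H^0-\eta bz_2^{N-1}$. The remainder $H^\eta(r)-P_{N-1}H^\eta(r)$ is therefore an entire function of $\eta$, with derivative $br^{N-1}(1-h_0)$ at $\eta=0$. By Cauchy's estimate, its modulus is at least this large for some $|\eta|=1$. Also $|H^\eta(r)|\le e^\kappa h_0$. Letting $t\to\infty$ in \eqref{remainder} with $\z=(r,r)$, we get
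\[
E_{2,\kappa}(N,\delta)\ge e^{-\kappa}\,b\,r^{N-1}\,\frac{1-h_0}{h_0}.
\]
Together with \eqref{h0}, this proves \eqref{coupled}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.length}]
Let $d=1$. If $N\le1/\delta$, then \eqref{koebe} gives $E_{1,\kappa}\ge2/e>\epsilon$. If $y=N\delta\ge1$, then $E_{1,\kappa}\asymp\delta^{-9/8}ye^{-y}$ by \eqref{scalar}. As $ye^{-y}$ is decreasing, the least admissible $N$ satisfies $y-\ln y=\frac98\ln\delta^{-1}+O(1)$. This is the first assertion.

For $d\ge2$ and $N\le5\kappa\delta^{-2}$, estimate \eqref{coupled} gives $\ln E_{d,\kappa}=4\kappa/\delta-N\delta+O(\ln\delta^{-1})$. This implies the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm.power}}\label{pf.power}

We first construct functions in $\mathcal F$ whose derivatives have large integral means, and then convert large means into large coefficients by a small perturbation. This strategy follows the work of Carleson and Jones \cite{CJ} in one variable.

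For real $v$, put
\[
V_v(x)=\frac{(1+v^2)\tan(x/2)}{1-v\tan(x/2)}.
\]
This is a rational function of $e^{ix}$. It has positive imaginary part for $\Im x>0$, and its constant Fourier coefficient is $i-v$. Our field is periodic in time, with period $T=T_1+T_2+L$, and consists of three successive stages:
\[
\begin{array}{llll}
\text{I:}&\dot x_1=\tan(x_1/2),&\dot x_2=V_{v(t)}(x_2),&\text{of duration }T_1;\\[2pt]
\text{II:}&\dot x_1=\tan(x_1/2),&\dot x_2=\tan(x_1/2),&\text{of duration }T_2;\\[2pt]
\text{III:}&\dot x_1=\tan(x_2/2),&\dot x_2=\tan(x_1/2),&\text{of duration }L.
\end{array}
\]
For continuous $v$, it satisfies Assumption \ref{assump} with $\kappa=1$. We study its real solutions, modulo $2\pi$, for as long as they avoid the poles of the field.

On the square $(-\pi,\pi)^2$, use the coordinates
\[
u=\frac{\sin((x_1+x_2)/2)}{2\cos(x_1/2)},\qquad s=\frac{\sin((x_1-x_2)/2)}{2\cos(x_1/2)}.
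\]
Since $u-s=\sin(x_2/2)$ and $u+s=\tan(x_1/2)\cos(x_2/2)$, they map the square diffeomorphically onto the strip $|u-s|<1$. The diagonal point $(\theta,\theta)$ has $u=\sin(\theta/2)$ and $s=0$.

With $y_j=\tan(x_j/2)$, we have $2u=(y_1+y_2)\cos(x_2/2)$ and $2s=(y_1-y_2)\cos(x_2/2)$. During Stage III,
\[
\frac d{dt}(y_1\pm y_2)=\frac12(y_1\pm y_2)(y_1y_2\pm1),\qquad
\frac d{dt}\ln\cos\frac{x_2}2=-\frac12y_1y_2.
\]
So Stage III is linear in the new coordinates:
\begin{equation}\label{saddle}
\dot u=u/2,\qquad\dot s=-s/2.
\end{equation}

Let $(u,s)\mapsto(U,S)$ denote the flow map of Stages I and II together. The next lemma says that these stages can bring a second diagonal point to the stable line $u=0$, while changing the expansion at the origin by very little.

\begin{lemma}\label{lem.orbits}
Put $u_0=0$ and $u_1=1/\sqrt2$. One can choose $T_1$, $T_2$ and a smooth function $v$ so that, for $k=0,1$, the map $(U,S)$ is defined and analytic near $(u_k,0)$, and $U(u_k,0)=0$. Moreover, the numbers
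\[
\Gamma_k=e^{-(T_1+T_2)/2}\,\partial_uU(u_k,0)
\]
are positive and satisfy $\Gamma_0^{-2}+\Gamma_1^{-2}>1$.
\end{lemma}

\begin{proof}
Let $M$ be large and $\nu=3/(2M^2\ln M)$. All asymptotic relations below refer to $M\to\infty$; note that $\nu M^2\to0$. Define an increasing function $y(t)$ by $y(0)=1$ and
\begin{equation}\label{dt}
dt=\frac{1-\nu y^2}{1+\nu^2y^2}\cdot\frac{2\,dy}{y(1+y^2)}.
\end{equation}
Let $T_1$ be the time at which $y=M$, and set $v(t)=\nu y(t)$. Then
\[
T_1=\ln\frac{2M^2}{1+M^2}-\Delta,\qquad
\Delta=\int_1^M\frac{\nu(1+\nu)y^2}{1+\nu^2y^2}\cdot\frac{2\,dy}{y(1+y^2)}\sim\frac3{M^2}.
\]
Comparing integrands, we also get
\begin{equation}\label{cost}
q:=\int_0^{T_1}v(t)^2\,dt\le\nu\Delta=O\Big(\frac1{M^4\ln M}\Big).
\end{equation}

Consider the solution starting at $(\theta,\theta)$, and write $D_j=\partial x_j/\partial\theta$. If it ends Stage II with $|x_1|<\pi$ and $x_1+x_2\equiv0$ modulo $2\pi$, then $U=0$ and
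\begin{equation}\label{Uu}
\partial_uU=\frac{D_1+D_2}{2\cos(x_1/2)\cos(\theta/2)},
\end{equation}
where $D_1$, $D_2$ and $x_1$ are evaluated at time $T_1+T_2$.

\emph{The orbit $\theta=\pi/2$.} During Stage I, we have $\tan(x_2/2)=y(t)$ by \eqref{dt}, and $\sin^2(x_1/2)=e^t/2$. No pole is met, since $\nu y^2<1$ and $T_1<\ln2$. At time $T_1$, we have $\cos^2(x_1/2)\sim4/M^2$, and hence
\[
\pi-x_1\sim4/M,\qquad\pi-x_2\sim2/M.
\]
Along this orbit, $V_v'(x_2)\,dt=dy/(y(1-\nu y^2))$. Therefore
\[
D_2(T_1)=M\Big(\frac{1-\nu}{1-\nu M^2}\Big)^{1/2}\sim M.
\]
Also $D_1=\tan(x_1/2)$ throughout Stages I and II, so $D_1(T_1)\sim M/2$.

During Stage II, $x_1$ increases toward $\pi$, while $x_2-x_1$ and $D_2-D_1$ stay constant. The field does not depend on $x_2$, so $x_2$ may cross $\pi$. We choose $T_2$ so that the stage ends when $x_1+x_2=2\pi$. At that moment,
\[
\pi-x_1\sim1/M,\quad D_1\sim2M,\quad D_2\sim5M/2,\quad e^{T_1+T_2}\to2.
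\]
Thus \eqref{Uu} gives $\Gamma_1\sim9M^2/2$.

\emph{The orbit $\theta=0$.} This solution is constant, and $V_v'(0)=(1+v^2)/2$. Hence $D_1=e^{t/2}$ and $D_2(T_1)=e^{(T_1+q)/2}$. As $D_2-D_1$ is constant in Stage II, \eqref{Uu} gives $1\le\Gamma_0\le e^{q/2}$.

Consequently,
\[
\Gamma_0^{-2}+\Gamma_1^{-2}\ge1-q+\big(4/81+o(1)\big)M^{-4}.
\]
By \eqref{cost}, this exceeds $1$ for large $M$.
\end{proof}

\begin{lemma}\label{lem.means}
There are $\beta>2$ and $c>0$ such that, for every $\rho<1$ close enough to $1$, some $f\in\mathcal F$ satisfies
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\rho\,|f'(\rho e^{i\theta})|\,d\theta\ge c\,(1-\rho)^{-\beta}.
\]
\end{lemma}

\begin{proof}
Fix the data of Lemma \ref{lem.orbits}, and fix $\varepsilon>0$ with $\Gamma_0^{-2}+\Gamma_1^{-2}>(1+\varepsilon)^2$. Put $\Lambda_k=(1+\varepsilon)\Gamma_ke^{T/2}$. For every choice of $L$,
\begin{equation}\label{pressure}
Z:=\Lambda_0^{-2}+\Lambda_1^{-2}>e^{-T}.
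\end{equation}

\emph{Step 1: the horseshoe.} Let $0<\eta<1/20$. Call a $C^1$ graph $s=\phi(u)$, $|u|\le4/5$, \emph{admissible} if $|\phi|\le\eta^2$ and $|\phi'|\le\eta^2$. On the interval $|u-u_k|\le\eta$, the function $U(u,\phi(u))$ has derivative $\partial_uU(u_k,0)+O(\eta)$, and its value at $u_k$ is $O(\eta^2)$. These estimates are uniform over admissible graphs. Fix $\eta$ so small that this derivative lies between $1/2$ and $1+\varepsilon$ times $\partial_uU(u_k,0)$, and that the range contains a fixed neighborhood of $0$.

By \eqref{saddle}, the period map is $(e^{L/2}U,e^{-L/2}S)$. For large $L$, it sends a subarc over $|u-u_k|\le\eta$ onto a graph over $|u|\le4/5$, with height $O(e^{-L/2})$ and slope $O(e^{-L})$. Fix $L$ so large that this graph is admissible and $\Lambda_0,\Lambda_1>1$. These orbits remain in the strip $|u-s|<1$ during Stage III, because $(e^{t/2}U-e^{-t/2}S)^2$ is convex in $t$ and is smaller than $1$ at both ends.

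Thus every admissible graph contains two disjoint subarcs, each of which is mapped onto an admissible graph. On the $k$-th subarc, the coordinate $u$ is expanded by a factor of at most $\Lambda_k$.

The diagonal segment $s=0$ is admissible. By induction, there are pairwise disjoint closed intervals $I_\omega\subset(-\pi,\pi)$, indexed by $\omega\in\{0,1\}^m$, with the following properties. The solutions starting at $(\theta,\theta)$, $\theta\in I_\omega$, avoid the poles on $[0,mT]$. At time $mT$ they trace an admissible graph, and
\[
0<\frac{du}{d\theta}\le\frac{\Lambda_\omega}2,\qquad\Lambda_\omega:=\Lambda_{\omega_1}\cdots\Lambda_{\omega_m}.
\]
Since $\sin(x_2/2)=u-s$, it follows that $|\partial_\theta x_2(mT)|\le3\Lambda_\omega$ on $I_\omega$. It also follows that $\sin x_2(mT)$ is below $-1/2$ at one endpoint of $I_\omega$ and above $1/2$ at the other.

\emph{Step 2: passing inside the disc.} Let $\varphi(\lambda)=w_2(mT,(\lambda,\lambda))$, a holomorphic self-map of $\D$. By holomorphic dependence on initial data, $\varphi$ extends across every point $\zeta=e^{i\theta}$ with $\theta\in I_\omega$. There $|\varphi(\zeta)|=1$ and $|\varphi'(\zeta)|\le3\Lambda_\omega$. Julia's lemma states that
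\[
\frac{|\varphi(\zeta)-\varphi(\rho\zeta)|^2}{1-|\varphi(\rho\zeta)|^2}\le|\varphi'(\zeta)|\,\frac{1-\rho}{1+\rho},
\]
and so $|\varphi(\zeta)-\varphi(\rho\zeta)|\le6\Lambda_\omega(1-\rho)$. Applying this at the two endpoints of $I_\omega$, we get
\begin{equation}\label{length}
\int_{I_\omega}\rho\,|\varphi'(\rho e^{i\theta})|\,d\theta\ge\frac12
\quad\text{if}\quad\Lambda_\omega\le\frac1{24(1-\rho)}.
\end{equation}

\emph{Step 3: counting intervals.} Put $q_k=\Lambda_k^{-2}/Z$ and $\chi=\sum_kq_k\ln\Lambda_k>0$. Then $-\sum_kq_k\ln q_k=2\chi+\ln Z$. By Stirling's formula, there are at least $c\,m^{-1/2}e^{2\chi m}Z^m$ words with exactly $\lfloor q_1m\rfloor$ ones. Each of them has $\Lambda_\omega\le C_1e^{\chi m}$, with $C_1$ independent of $m$.

Take the largest $m$ with $C_1e^{\chi m}\le1/(24(1-\rho))$, so that $e^{\chi m}\asymp(1-\rho)^{-1}$. By \eqref{H.def}, the function $f(\lambda)=\lambda H_2(mT,(\lambda,\lambda))\in\mathcal F$ is $\varphi$ times a constant of modulus $e^{mT}$. By \eqref{length}, its integral mean is at least
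\[
c\,m^{-1/2}e^{2\chi m}(Ze^T)^m.
\]
In view of \eqref{pressure}, the lemma holds for any $\beta$ with $2<\beta<2+\chi^{-1}\ln(Ze^T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.power}]
Let $f\in\mathcal F$, and let $b$ be a polynomial with $b(0)=0$ and $|b|\le1$ on $\D$. We first show that
\begin{equation}\label{variation}
\big|[\lambda^n]\big(\lambda f'(\lambda)b(\lambda)\big)\big|\le e\,n\,a_n.
\end{equation}
Put $\tau=1/n$ and let $\eta\in\D$. Precede the field that generates $f$ by
\[
p_1=p_2=1+\eta\,b(e^{t-\tau}w_1),\qquad0\le t<\tau.
\]
This stage maps $(\lambda,\lambda)$ to a diagonal point $(\zeta_\eta(\lambda),\zeta_\eta(\lambda))$, so $e^\tau f\circ\zeta_\eta\in\mathcal F$. The function $\zeta_\eta$ is holomorphic in $\eta$, with $\zeta_0=e^{-\tau}\lambda$ and $\partial_\eta\zeta_\eta|_{\eta=0}=-\tau\zeta_0b(\zeta_0)$. Thus $[\lambda^n](e^\tau f\circ\zeta_\eta)$ is holomorphic in $\eta$ and bounded by $a_n$. Its derivative at $\eta=0$ equals $-\tau e^{\tau-1}[\lambda^n](\lambda f'b)$, and Cauchy's estimate proves \eqref{variation}.

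Now let $n$ be large and $\rho=n^{-6/n}$, so that $1-\rho\sim6n^{-1}\ln n$. Take $f$ from Lemma \ref{lem.means}, and write $G(\lambda)=\lambda f'(\lambda)=\sum_{k\ge1}G_k\lambda^k$. By \eqref{H.coeff}, $|G_k|\le ek^3$. Choose a measurable function $\xi$ with $|\xi|=1$ and $G(\rho e^{i\theta})\xi(\theta)=|G(\rho e^{i\theta})|$. Denote its Fourier coefficients by $\hat\xi(k)$, and set
\[
b(\lambda)=\frac12\sum_{|k|<n}\hat\xi(k)\rho^{|k|}\lambda^{n+k}.
\]
Then $b(0)=0$. Comparison with the Poisson integral of $\xi$ gives $|2b|\le1+2\rho^n/(1-\rho)\le2$ on the unit circle. Moreover,
\[
2[\lambda^n](Gb)=\sum_{k=1}^{n-1}G_k\rho^k\hat\xi(-k)=\frac1{2\pi}\int_{-\pi}^\pi|G(\rho e^{i\theta})|\,d\theta+O(n^{-2}),
\]
since $\sum_{k\ge n}k^3\rho^k=O(n^4\rho^n)$. By \eqref{variation} and Lemma \ref{lem.means}, $a_n\ge c\,n^{-1}(n/\ln n)^\beta$. Hence $a_n\ge cn^\gamma$ for large $n$, for any fixed $\gamma\in(1,\beta-1)$. Two uncoupled copies of \eqref{ex1} give $a_n\ge n$, which covers the remaining $n$ after $c$ is decreased.

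Finally, for any field with $d=2$ and $\kappa=1$, Cauchy's estimate gives
\[
\max_{|\lambda|=r}\Big|\sum_{n\ge N}H_{j,n}\big(t,(\lambda,\lambda)\big)\Big|\ge r^N\big|H_{j,N}\big(t,(1,1)\big)\big|.
\]
By \eqref{remainder} and \eqref{H.bounds}, $E_{2,1}(N,\delta)\ge(1-r)^2a_{N+1}r^N$. Adding coordinates with $p_j=1$ proves \eqref{power} for all $d\ge2$.
\end{proof}

\section{Conclusion}

Under Assumption \ref{assump}, the all-time convergence theorem of Chen, Motee and Sun extends to the whole invariant product of half-planes, and the recovered phase is accurate uniformly in time. Near the boundary, the worst-case truncation length is asymptotic to $\frac98\delta^{-1}\ln\delta^{-1}$ for scalar systems and to $4\kappa\delta^{-2}$ for coupled systems. No error analysis of the first block on this class can improve these constants. For scalar systems with $N\ge1/\delta\ge1$, the error itself is determined up to absolute constants. For coupled systems, we have determined it only up to polynomial factors in $N$ and $\delta$. In particular, we have not found the best exponent in Theorem \ref{thm.power}, which lies in $(1,2]$, and we have not determined the worst case among time-independent fields.

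\end{document}
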